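# Is Majority Vote the Best Way to Gain Confidence? A Square-Root Error Reduction for Every Property of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Testers for properties of distributions are usually designed to err with constant probability. The error is then reduced to $\delta$ by a majority vote, which multiplies the sample size by order $L=\log(1/\delta)$. For a few specific properties, specially designed testers pay only about $\sqrt L$. We ask whether a similar saving is available for every property, including composite null hypotheses with no convexity, symmetry, or tolerance. We show that on a domain of size $k$, any tester with $n$ samples can be converted, as a black box, into a tester with error $\delta$ and sample size

$$O\big(An+A^2/\tau^2\big),\qquad A=\min\big\{L,\ L^{1/2}(\log k)^{1/4}\big\},$$

where $\tau$ is the increase allowed in the separation. The result extends to dominated null classes on continuous spaces. For $L\le k^{1/10}$, we prove that $A$ cannot be replaced in this bound by a quantity of smaller order, and that majority vote can be beaten for all properties exactly when $L\gg\sqrt{\log k}$.

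*Keywords:* distribution testing, error reduction, composite null hypothesis, data splitting

## 1 Introduction

Many tasks in learning theory require deciding from samples whether an unknown distribution has a property, such as a shape constraint, a conditional independence, or membership in a model class. Most known sample complexities concern a constant error probability. A much smaller error $\delta$ is needed when many hypotheses are examined or a tester is used as a subroutine. The textbook remedy is a majority vote over order $L=\log(1/\delta)$ independent runs. This paper studies the following question: *Can the error of an arbitrary distribution tester be reduced with fewer samples than repetition requires?*

Goldreich, as quoted by Diakonikolas et al. (2021), pointed out that fixing the error probability hides the question of whether straightforward error reduction can be improved. Those authors asked how the sample complexity of a given property depends on $\delta$.

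The answers have come one problem at a time. Testing uniformity on $k$ points at distance $\varepsilon<1/2$ takes $\Theta((\sqrt{kL}+L)/\varepsilon^2)$ samples (Huang and Meyn, 2013; Diakonikolas et al., 2018). Diakonikolas et al. (2021) settled closeness and independence testing, and Gerber et al. (2023) treated several discrete and nonparametric classes. The closest result to ours is by Zhang (2026). For identity testing against any one known discrete distribution, it shows that the price is a factor $\sqrt L$ plus an additive term, provided that part of the separation is given up.

These results use statistics tailored to the null hypothesis, and two obstacles stand in the way of a general result. First, averaging a tester over all subsamples does not obviously help. With $N$ observations and subsamples of size $n$, the inequality of Hoeffding (1963) gives an error exponent of order $N/n$, as majority vote does. Second, a tester need not tolerate any perturbation of the null. With probability about $\delta$, a null sample misses an entire region of mass $L/N$, and the tester may then reject almost every subsample. When the null is composite, we do not know what is missing.

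We propose a procedure, called the repair test, that overcomes both obstacles. It draws a random part of the data, supplements it with a short random list of points, and averages the given tester over subsamples. It accepts if this random repair succeeds with a probability that is not too small. The test applies to every property and has overhead $L^{1/2}(\log k)^{1/4}$ whenever this is less than $L$. We also construct properties showing that the dependence on $k$ is real. We know of no earlier general improvement over majority vote for composite null hypotheses without tolerance.

Several ingredients come from elsewhere. Lemma 1 is a version of the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra and Tan, 2012). It is close to the finite de Finetti theorem of Berta et al. (2024), and Blanc and Valiant (2025) combine such arguments with subsampling. Conditioning on a bad event and bounding relative entropy follows Marton (1986). Trading a very small error of one type for a small error of the other appears in the blowing-up lemma (Ahlswede et al., 1976) and in Lautemann (1983). Locating a discrepancy on a training set, examining it on a validation set, and pooling many splits is used for goodness-of-fit by Zhang et al. (2023). Our lower bounds embed a proof in the tested object, as in Fischer and Fortnow (2006); see also Chiesa and Gur (2018). One of them uses a birthday check in the style of Aaronson et al. (2014).

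Section 2 formulates the problem. Section 3 presents the test and its guarantees, Section 4 gives the lower bounds, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setup

The observations are i.i.d. from an unknown distribution on a standard Borel space $\mathcal X$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Logarithms are natural unless indicated. Given arbitrary classes $\mathcal P$ and $\mathcal Q$ of distributions, we consider

$$H_0:\ \text{the distribution is in }\mathcal P,\qquad H_1:\ \text{the distribution is in }\mathcal Q.$$

A possibly randomized tester has *error $\delta$* if it accepts each member of $\mathcal P$, and rejects each member of $\mathcal Q$, with probability at least $1-\delta$. Throughout, $0<\delta\le 1/10$ and $L=\log(1/\delta)$. For $0<\tau\le1$, let $\mathcal Q^\tau$ be the set of all distributions within total variation distance $\tau$ of some member of $\mathcal Q$.

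### 2.2 Testing a property

A distribution is *$\varepsilon$-far* from a property $\mathcal P$ if its total variation distance from every member of $\mathcal P$ is at least $\varepsilon$. Let $n^*(\varepsilon,\delta)$ be the least sample size of a tester with error $\delta$ for $\mathcal P$ against the $\varepsilon$-far distributions. We use error $1/10$ as the baseline. The customary $1/3$ changes the sample size by only a constant factor.

If $\mathcal Q$ consists of the $(\varepsilon+\tau)$-far distributions, then every member of $\mathcal Q^\tau$ is $\varepsilon$-far. The same holds for any pseudometric bounded by total variation, such as the fooling distances of Bun et al. (2026). Our upper bound therefore covers those distances too.

## 3 The Repair Test

### 3.1 Test statistic

The construction requires two conditions.

**Condition 1 (Base tester with a margin).** *There is a tester $\varphi$ for $\mathcal P$ against $\mathcal Q^\tau$ with $n\ge1$ samples and error $1/10$.*

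**Condition 2 (Finite domain or dominated null).** *One of the following holds.*

*(i) $\mathcal X$ has $k\ge3$ elements. In this case, let $\nu$ be uniform on $\mathcal X$ and $\kappa=\log k$.*

*(ii) There are a known distribution $\nu$ and a number $K\ge 1$ with $P\le K\nu$ for all $P\in\mathcal P$. In this case, let $\kappa=2\log(200Kn/\tau^2)$.*

Part (i) places no restriction on the property. Part (ii) covers every class of uniformly bounded densities on $[0,1]^d$. It also covers every class of classification models with $K$ labels and a covariate distribution that is fixed under $H_0$.

Let $A=\min\{L,L^{1/2}\kappa^{1/4}\}$. If $\kappa>L^2$, then $A=L$ and we use majority vote. Otherwise, set

$$B=\lceil20A\rceil,\qquad \ell=\max\{100n,\lceil8B/\tau^2\rceil\},\qquad M=2B\ell,\qquad N=2M,$$

$$w=40L/M,\qquad m=\lceil L^2/B^2\rceil .$$

Since $B^2\ge400L$, these choices give

$$w\le\tau^2/160,\qquad nw\le L/(5B). \tag{1}$$

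Given data $z\in\mathcal X^N$, a *random repair* consists of three independent steps.

1. Permute the data uniformly at random and call the last $M$ points the validation set.
2. Attach an independent fair bit $b_i$ to each validation point. A point is *marked* if its bit is $1$.
3. Draw a list $u=(u_1,\dots,u_m)$ i.i.d. from $\nu$.

For a sequence $y_1,\dots,y_\ell\in\mathcal X\times\{0,1\}$ of points with bits, let $\psi_u(y_1,\dots,y_\ell)$ be the acceptance probability of the following experiment. Build $n$ inputs one at a time. Independently for each input, with probability $w$ use the entry of $u$ at a uniformly random index, and otherwise use the next unused marked point. Reject if the marked points run out, and otherwise run $\varphi$ on the inputs.

Let $U$ be the average of $\psi_u$ over all ordered $\ell$-tuples of distinct validation indices. The repair *succeeds* if $U\ge1/2$. Our statistic is

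$$T(z)=\Pr\{\text{a random repair of }z\text{ succeeds}\},$$

which is a symmetric function of $z$. The repair test accepts $H_0$ if and only if

$$T(z)\ge\exp(-B^2/20).$$

The value of $B$ can be explained informally. Under $H_1$, a repair succeeds with probability $e^{-\Omega(B^2)}$, so we can afford to guess order $B^2$ bits. Under $H_0$, a reweighting of the data caused by an event of probability $\delta$ can be undone by biasing the marks, at a cost of order $L$ bits. Missing mass must be supplied by the list. One run of $\varphi$ needs about $L/B$ list entries, so the list needs length about $(L/B)^2$ to avoid repetitions. Balancing $B^2$ against $\kappa(L/B)^2$ gives the fourth root of $\kappa$.

### 3.2 Theory for error control

**Theorem 1 (Error of the repair test under $H_0$).** *Assume Conditions 1 and 2 and $\kappa\le L^2$. For every $P\in\mathcal P$, the repair test rejects with probability at most $\delta$.*

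Theorem 1 uses only that $\varphi$ accepts $P$ itself. Nothing is assumed about its behavior on distributions near $P$.

**Theorem 2 (Error of the repair test under $H_1$).** *Under the same assumptions, for every $Q\in\mathcal Q$, the repair test accepts with probability at most $\exp(-B^2/20)\le\delta$.*

We have $N=4B\ell=O(An+A^2/\tau^2)$, and majority vote uses $O(An)$ samples when $\kappa>L^2$. This gives our main result.

**Corollary 1 (Error reduction for every property).** *Under Conditions 1 and 2, there is a tester for $\mathcal P$ against $\mathcal Q$ with error $\delta$ and $O(An+A^2/\tau^2)$ samples. In particular, for a universal constant $C$, every property on a domain of size $k\ge3$ satisfies*

$$n^*(\varepsilon+\tau,\delta)\le C\left\{A\,n^*(\varepsilon,\tfrac1{10})+\frac{A^2}{\tau^2}\right\},\qquad A=\min\{L,\ L^{1/2}(\log k)^{1/4}\}. \tag{2}$$

For example, fix the separation. Monotonicity, unimodality, log-concavity, and monotone hazard rate on $k$ points can be tested with $O(\sqrt k)$ samples at constant error (Acharya et al., 2015). Corollary 1 gives

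$$O\big(\sqrt{kL}\,(\log k)^{1/4}+L\sqrt{\log k}\big)$$

samples at error $\delta$, where repetition uses order $L\sqrt k$. Conditional independence of two bits given a variable with $k$ values can be tested with $O(k^{6/7})$ samples (Canonne et al., 2018). The same conclusion holds with $k^{6/7}$ in place of $\sqrt k$.

The exponent $1/2$ of $L$ is optimal because of uniformity testing. Some increase in the separation is also needed. For each $\theta\in(3/5,1)$, Zhang (2026, Proposition 5) gives identity testing problems whose sample complexity at one fixed distance grows like $L^\theta$, over a range of $L$ polynomial in the domain size.

## 4 Limits of Error Reduction

The next two theorems show that the factor involving $k$ is not an artifact of the method. In both, $c$, $C$, and $k_0$ are positive universal constants, $k\ge k_0$, $L\le k^{1/10}$, and $A$ is as in (2).

**Theorem 3 (Optimality of $A$).** *There is a property on a domain of size $k$ with*

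$$n^*(\tfrac1{16},\tfrac1{10})\le CA\qquad\text{and}\qquad n^*(\tfrac18,\delta)\ge cA^2 .$$

Suppose that (2) held for every property with some $A'$ in place of $A$. Taking $\varepsilon=\tau=1/16$ would give $A^2=O(AA'+A'^2)$, and hence $A'=\Omega(A)$.

In Theorem 3, the two terms of (2) have the same order. The following theorem shows that the dependence on $k$ persists when the additive term is negligible.

**Theorem 4 (Dependence on the domain for large sample sizes).** *There are a property on a domain of size $k$ and an integer $n\ge k^{1/4}$ with*

$$n^*(\tfrac1{16},\tfrac1{10})\le n\qquad\text{and}\qquad n^*(\tfrac18,\delta)\ge c\,n\min\{L,\ (L\log k)^{1/3}\}.$$

We have $A=o(L)$ exactly when $\log k=o(L^2)$. Corollary 1 and Theorem 4 therefore give the following answer to our question.

**Corollary 2 (When majority vote can be beaten).** *Let $k\to\infty$ with $L\le k^{1/10}$, and write $n_0=\max\{n^*(\frac1{16},\frac1{10}),L\}$. If $L/\sqrt{\log k}\to\infty$, then $n^*(\frac18,\delta)=o(Ln_0)$ uniformly over all properties. If $L=O(\sqrt{\log k})$, then some properties have $n^*(\frac18,\delta)=\Omega(Ln_0)$.*

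## 5 Conclusion and Discussion

We have shown that square-root dependence on $\log(1/\delta)$ holds for every property of distributions, up to a factor $(\log k)^{1/4}$, an additive term, and a small increase in the separation. We have also identified the best $A$ in (2) and the confidence level at which repetition stops being optimal.

Two questions remain open. First, for sample sizes polynomial in $k$, our results place the worst-case overhead between $\sqrt L+\min\{L,(L\log k)^{1/3}\}$ and $A$, up to constants. These differ by a factor of order at most $\min\{L^{1/8},(\log k)^{1/4}\}$, and we have not closed that gap. Second, the repair test is not computationally efficient, because it compares an exponentially small probability with a threshold. We do not know whether polynomially many calls to the base tester can achieve the same sample size.

## Appendix A: Proofs of the Upper Bounds

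### A.1 A lemma on exchangeable sequences

**Lemma 1.** *Let $J$ and $\ell$ be positive integers. Suppose that $(Y_1,\dots,Y_{2J\ell})$ has an exchangeable law $R$ with $\mathrm{KL}(R\|\mu^{2J\ell})\le\Lambda<\infty$. Given $Y_{\le t}$, let $\mu_t$ be the conditional law of $Y_{t+1}$, and let $R_t$ be that of $(Y_{t+1},\dots,Y_{t+\ell})$. Then some deterministic $0\le t<J\ell$ satisfies*

$$E\,\mathrm{KL}(\mu_t\|\mu)\le\frac{\Lambda}{J\ell},\qquad E\,\mathrm{TV}(R_t,\mu_t^\ell)\le\sqrt{\frac{\Lambda}{2J^2}} .$$

*Proof.* Let $\alpha_t=E\,\mathrm{KL}(\mu_t\|\mu)$. The chain rule gives $\sum_{t<2J\ell}\alpha_t\le\Lambda$. By exchangeability, $\mu_t=E(\mu_{t+1}\mid Y_{\le t})$, so $\alpha_t$ is nondecreasing by convexity. Hence $\alpha_t\le\Lambda/(J\ell)$ for every $t\le J\ell$.

All marginals of $R_t$ equal $\mu_t$. Therefore,

$$E\,\mathrm{KL}(R_t\|\mu_t^\ell)=E\,\mathrm{KL}(R_t\|\mu^\ell)-\ell\alpha_t=\sum_{i=0}^{\ell-1}(\alpha_{t+i}-\alpha_t)\le\ell(\alpha_{t+\ell}-\alpha_t).$$

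The sum of the right side over $t=0,\ell,\dots,(J-1)\ell$ is at most $\ell\alpha_{J\ell}\le\Lambda/J$. One of these $J$ terms is thus at most $\Lambda/J^2$. Pinsker's and Jensen's inequalities complete the proof. ∎

### A.2 Proof of Theorem 1

Suppose that the rejection event $\{T<e^{-B^2/20}\}$ has probability greater than $\delta$ under $P^N$. Let $R$ be $P^N$ conditioned on this event, and let $Z\sim R$. Then $R$ is exchangeable and $\mathrm{KL}(R\|P^N)\le L$. We construct a biased repair that usually succeeds and has small relative entropy with respect to the random repair. This will contradict the definition of $R$.

**Step 1: Identifying the distortion.** Apply Lemma 1 with $J=2B$, so that $J\ell=M$. We obtain $t<M$ such that the conditional law $P'$ of $Z_{t+1}$ given $Z_{\le t}$ satisfies

$$E\,\mathrm{KL}(P'\|P)\le L/M,\qquad E\,\mathrm{TV}(R_t,P'^{\,\ell})\le\sqrt{L/(8B^2)}\le0.02. \tag{3}$$

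Let $\rho=dP'/dP$ and $H^2=\int(1-\sqrt\rho)^2\,dP$, and recall that $H^2\le\mathrm{KL}(P'\|P)$. Define

$$f=\min\Big\{1,\frac1{2\rho}\Big\},\qquad d=\int(1-2\rho)_+\,dP .$$

These objects depend only on $Z_{\le t}$. For every $\rho\ge0$,

$$(1-2\rho)_+\le2(1-\sqrt\rho)^2,\qquad \rho(2f-1)^2\le6(1-\sqrt\rho)^2. \tag{4}$$

The first inequality follows from $2(1-\sqrt\rho)^2-(1-2\rho)=(1-2\sqrt\rho)^2$. For the second, the left side equals $(1+\rho^{-1/2})^2(1-\sqrt\rho)^2$ when $\rho\ge1/2$, and equals $\rho$ when $\rho<1/2$. In both cases it is at most $(1+\sqrt2)^2(1-\sqrt\rho)^2$.

By (3), (4), and Markov's inequality,

$$\Pr(d>w)\le\frac{2L}{Mw}=0.05. \tag{5}$$

When $d\le w$, define

$$P_1=\frac{\min\{1,2\rho\}}{1-d}\,P,\qquad S=\frac{P-(1-w)P_1}{w}.$$

Both are probability measures, and

$$fP'=\frac{1-d}{2}P_1,\qquad (1-w)P_1+wS=P,\qquad S\le P/w. \tag{6}$$

When $d>w$, set $S=\nu$.

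We claim that $\mathrm{KL}(S\|\nu)\le\kappa$. This is immediate when $d>w$ or under Condition 2(i). Otherwise $S\le(K/w)\nu$. Since $B\le21A\le21L$,

$$\frac1w=\frac{B\ell}{20L}\le\max\Big\{105n,\frac{9B^2}{20L\tau^2}\Big\}\le\frac{200n\sqrt\kappa}{\tau^2}.$$

Hence $\mathrm{KL}(S\|\nu)\le\log(K/w)\le\kappa/2+(\log\kappa)/2\le\kappa$.

**Step 2: The cost of a biased repair.** Take $Z_{M+1},\dots,Z_N$ as the validation set. Consider two laws of $(Z,b,u)$, both with $Z\sim R$.

- Under $\mathsf P_0$, the bits are fair and $u\sim\nu^m$, independently of each other and of $Z$.
- Under $\mathsf P_1$, conditionally on $Z$, the bits are independent with $\Pr(b_i=1)=f(Z_{M+i})$, and independently $u\sim S^m$.

Let $\mathcal E=\{U\ge1/2\}$. Since $R$ is exchangeable,

$$\mathsf P_0(\mathcal E)=E_R\,T(Z)<e^{-B^2/20}. \tag{7}$$

Given $Z_{\le t}$, each validation point has law $P'$. Also, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(1/2))\le(2p-1)^2$. Thus (3) and (4) give

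$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le M\,E\!\int\rho(2f-1)^2\,dP+m\kappa\le6L+\kappa+\frac{L^2\kappa}{B^2}\le8A^2. \tag{8}$$

The last step uses $L\le A^2$, $\kappa\le A^2$, $L^2\kappa=A^4$, and $B\ge20A$.

**Step 3: The biased repair usually succeeds.** Under $\mathsf P_1$ and given $Z_{\le t}$, the validation points with their bits are exchangeable and independent of $u$. So $E_{\mathsf P_1}U$ is the mean of $\psi_u$ on the first $\ell$ of them. Those $\ell$ points have conditional law $R_t$. By (3), replacing them with i.i.d. draws from $P'$, marked according to $f$, changes the mean by at most $0.02$.

Make this replacement and condition on a value of $Z_{\le t}$ with $d\le w$. By (6), the marked points are i.i.d. from $P_1$. Their number is binomial with mean $\ell(1-d)/2\ge49n$. By the Chernoff bound, they run out with probability at most $e^{-49/8}<0.01$.

By (1), the probability that the experiment uses some list index twice is at most

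$$\binom n2\frac{w^2}{m}\le0.02.$$

Now modify the experiment by giving it an unlimited supply of marked points, and a fresh draw from $S$ whenever it consults the list. The two experiments can be coupled to agree outside the two events just bounded. By (6), the inputs of the modified experiment are i.i.d. from $P$, so $\varphi$ rejects with probability at most $0.1$. Including (5), we obtain

$$E_{\mathsf P_1}(1-U)\le0.02+0.05+0.01+0.02+0.1=0.2.$$

Markov's inequality gives $\mathsf P_1(\mathcal E)\ge1/2$.

**Step 4: The contradiction.** By data processing and (7),

$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\ge\mathsf P_1(\mathcal E)\log\frac1{\mathsf P_0(\mathcal E)}-\log2\ge\frac{B^2}{40}-\log2\ge9A^2 .$$

This contradicts (8). ∎

### A.3 Proof of Theorem 2

Fix the permutation and the list $u$. The validation points with their bits, $Y_1,\dots,Y_M$, are i.i.d. from $\mu=Q\otimes\mathrm{Ber}(1/2)$. We claim that

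$$\mu^M(U\ge1/2)\le e^{-B^2/10}. \tag{9}$$

Suppose not, and let $R$ be $\mu^M$ conditioned on $\{U\ge1/2\}$. This law is exchangeable, and $\mathrm{KL}(R\|\mu^M)\le B^2/10$. Apply Lemma 1 with $J=B$. By exchangeability,

$$\frac12\le E_RU=E_R\,\psi_u(Y_{t+1},\dots,Y_{t+\ell})\le E\!\int\psi_u\,d\mu_t^\ell+\sqrt{1/20}. \tag{10}$$

Pinsker's and Markov's inequalities give

$$\Pr\{\mathrm{TV}(\mu_t,\mu)>\tau/4\}\le\frac8{\tau^2}\cdot\frac{B^2/10}{B\ell}\le0.1.$$

Suppose that $\mathrm{TV}(\mu_t,\mu)\le\tau/4$, and let $Q'$ be the law under $\mu_t$ of a point given that it is marked. For any two laws $\lambda,\lambda'$ and any event $F$ of positive probability under both,

$$\mathrm{TV}\big(\lambda(\cdot\mid F),\lambda'(\cdot\mid F)\big)\le\frac{\mathrm{TV}(\lambda,\lambda')}{\max\{\lambda(F),\lambda'(F)\}}.$$

Indeed, if $\lambda(F)\ge\lambda'(F)$, then $\lambda(F'\mid F)-\lambda'(F'\mid F)\le\{\lambda(F')-\lambda'(F')\}/\lambda(F)$ for all $F'\subseteq F$. Hence $\mathrm{TV}(Q',Q)\le\tau/2$.

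With an unlimited supply of marked points from $\mu_t$, the inputs to $\varphi$ would be i.i.d. from

$$(1-w)Q'+w\,\widehat\nu_u,$$

where $\widehat\nu_u$ is the empirical distribution of the list. By (1), this distribution is within $\tau/2+w\le\tau$ of $Q$, so it belongs to $\mathcal Q^\tau$. Running out of marked points only causes rejection. Therefore $\int\psi_u\,d\mu_t^\ell\le0.1$.

The right side of (10) is thus at most $0.1+0.1+\sqrt{1/20}<1/2$, a contradiction. This proves (9).

Averaging (9) over the permutation and the list gives $E_{Q^N}T\le e^{-B^2/10}$. Markov's inequality now yields $Q^N(T\ge e^{-B^2/20})\le e^{-B^2/20}$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The common construction

We use one known testing result. For fixed $\eta>0$, uniformity on $D$ points can be tested at distance $\eta$ with error $0.01$ from $O(\sqrt D)$ samples (Paninski, 2008).

Let $q\ge8$ and $1\le G\le2^{q/4}$ be integers, and let $0<h\le1/200$. Then

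$$G\,2^{-q}e^{q/4}\le1/4. \tag{11}$$

A *position* is a pair $x=(g,i)\in[G]\times\mathbb F_2^q$, and $g$ is its *group*. For $a=(a_1,\dots,a_G)\in(\mathbb F_2^q)^G$, let $c_a(g,i)=\langle a_g,i\rangle\in\{0,1\}$.

The domain consists of *examples*, which are positions with one or two label bits, and *hints*, which form a separate copy of $[G]\times\mathbb F_2^q$. We will take $q\le\frac12\log_2k$. There are then at most $5G2^q\le k$ such points, and we add unused points to reach size $k$.

Let $H_a$ be uniform on the $G$ hints $(g,a_g)$. Given classes $\mathcal C_a$ of distributions on examples, the property is

$$\mathcal P=\{(1-h)P_0+hH_a:\ a\in(\mathbb F_2^q)^G,\ P_0\in\mathcal C_a\}.$$

Both of our constant-error testers begin by rejecting if more than one percent of the observations are not examples. When the sample size exceeds a universal constant, members of $\mathcal P$ pass this step with probability at least $0.99$. Distributions with mass at least $1/50$ outside the examples fail it with probability at least $0.99$.

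For any other $1/16$-far distribution $Q$, the conditional law $Q_0$ on the examples satisfies

$$\mathrm{TV}(Q_0,P_0)\ge\tfrac1{16}-\tfrac1{50}-\tfrac1{200}=0.0375\quad\text{for all }a\text{ and all }P_0\in\mathcal C_a. \tag{12}$$

It will therefore suffice to reject distributions satisfying (12).

**Lemma 2 (The hints may be absent).** *Let $P_0$ be a random member of $\bigcup_a\mathcal C_a$, and let $Q$ be a random distribution that is $1/8$-far from $\mathcal P$ with probability at least $3/4$. If $N\le L/(4h)$ and $\mathrm{TV}(E P_0^N,E Q^N)\le1/4$, then no $N$-sample tester at distance $1/8$ has error $\delta$.*

*Proof.* The member $P=(1-h)P_0+hH_a$ of $\mathcal P$ satisfies

$$P^N\ge(1-h)^NP_0^N\ge\sqrt\delta\,P_0^N.$$

A tester with error $\delta$ therefore rejects under $E P_0^N$ with probability at most $\sqrt\delta$. It rejects under $EQ^N$ with probability at least $\frac34(1-\delta)$. For $\delta\le1/10$, the difference exceeds $1/4$. ∎

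### B.2 Proof of Theorem 3

Examples have the form $(g,i,y)$ with one label bit. Let $\mathcal C_a$ consist of all laws under which $g$ is uniform and $y=c_a(g,i)$ almost surely. Choose a large constant $G_0$, then a large integer $q_0$, and then $k_0$. Set

$$q=\min\{\lfloor\tfrac12\log_2k\rfloor,\ q_0\lceil L^2\rceil\},\qquad G=\max\{G_0,\lceil L/\sqrt q\rceil\},\qquad h=q^{-1/2}.$$

The requirements of Section B.1 hold because $L\le k^{1/10}$. Also, $G\asymp L/\sqrt q$ and $L\sqrt q\asymp A^2$.

**A tester with constant error.** Let $s=\lceil C_1\sqrt G\rceil$ for a large constant $C_1$, and take $G_0$ large enough that $s\le G$. Draw $\lceil4s/h\rceil=O(\sqrt{Gq})=O(A)$ observations.

After the common first step, reject if there are fewer than $s$ hints. Otherwise keep the first $s$ hints and the first $s$ examples. Test the groups in each of these two samples for uniformity at distance $\eta=1/200$, and reject if either test rejects. Finally, reject if a hint $(g,a')$ and an example $(g,i,y)$ in the same group have $y\ne\langle a',i\rangle$. Members of $\mathcal P$ are rejected with probability at most $0.04$.

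Consider $Q$ satisfying (12). We may regard the kept hints and examples as independent i.i.d. samples, since a shortage only causes rejection. Let $\pi$ and $\mu$ be their respective group distributions. We may assume that both are within $\eta$ of uniform, since otherwise a uniformity test rejects with probability at least $0.99$.

Let

$$e_g=\min_{a'}Q_0(y\ne\langle a',i\rangle\mid g),$$

with $e_g=0$ if $\mu_g=0$. Making $g$ uniform and then correcting the labels moves $Q_0$ into some $\mathcal C_a$. By (12), $G^{-1}\sum_ge_g\ge0.0375-\eta$.

Put $\pi'_g=\min\{\pi_g,1/G\}$ and $\mu'_g=\min\{\mu_g,1/G\}$. Since $\alpha\beta e\ge e-(1-\alpha)-(1-\beta)$ for $\alpha,\beta,e\in[0,1]$,

$$\sum_g\pi'_g\mu'_ge_g\ge\frac{0.0375-3\eta}{G}\ge\frac{0.02}{G}.$$

Let $V$ be the sum of $\mu'_ge_g$ over the groups that receive a hint. Because $s\le G$, group $g$ receives one with probability at least $s\pi'_g/2$. Thus $EV\ge0.01s/G$. These events are pairwise negatively correlated and each summand is at most $1/G$, so $\mathrm{Var}(V)\le EV/G$. By Chebyshev's inequality, $V\ge0.005s/G$ except with probability $400/s$.

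Given the hints, each example contradicts one of them with probability at least $V$. The acceptance probability is therefore at most $400/s+\exp(-0.005s^2/G)$, which is below $0.1$ for large $C_1$.

**The lower bound.** Draw $a$ uniformly, and let $P_0$ have a uniform position $x$ with label $c_a(x)$. Let $Q$ be uniform on the examples. It is $1/2$-far from $\mathcal P$, since it gives probability $1/2$ to $\{y\ne c_a(x)\}$ for every $a$.

The $N$ sampled positions have the same law in both models. Given the positions, the labels also have the same law whenever the sampled vectors in each group are linearly independent. A dependence is a nonempty set of observations in one group whose vectors sum to zero. Hence

$$\mathrm{TV}(EP_0^N,Q^N)\le\sum_{j\ge1}\binom Nj G^{1-j}2^{-q}\le G\,2^{-q}e^{N/G}.$$

By (11), this is at most $1/4$ when $N\le Gq/4$. Lemma 2 gives

$$n^*(\tfrac18,\delta)\ge\min\{L\sqrt q/4,\ Gq/4\}=L\sqrt q/4\ge cA^2.\qquad∎$$

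### B.3 Proof of Theorem 4

Examples now have the form $(x,y_0,y_1)$ with two label bits. Let $\mathcal C_a$ consist of all laws under which $(x,y_{c_a(x)})$ is uniform. The other bit is unrestricted. Set

$$q=\lfloor\tfrac12\log_2k\rfloor,\qquad G=\lceil(L^2/q)^{1/3}\rceil,\qquad D=G2^q,\qquad h=G/\sqrt D.$$

The requirements of Section B.1 hold for large $k_0$.

**A tester with constant error.** Draw $n=\lceil C_1\sqrt D\rceil\ge k^{1/4}$ observations, where $C_1$ is a large constant. After the common first step, reject if more than one percent of the groups have no hint. Let $\hat a_g$ be the first hint for group $g$, or zero if there is none.

Map each example to $(x,y_{c_{\hat a}(x)})$, but use a fresh fair bit as the label if its group has no hint. Test the mapped examples for uniformity at distance $0.01$. Conditionally on the observations that are not examples, the mapped examples are i.i.d.

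Under a member of $\mathcal P$, each group lacks a hint with probability at most $e^{-C_1}$, and the mapped law is exactly uniform. By Markov's inequality, the rejection probability is at most $0.02+100e^{-C_1}\le0.1$.

Now let $Q$ satisfy (12), and suppose that at most one percent of the groups lack a hint. If the mapped law were within $0.01$ of uniform, those groups would have $Q_0$-mass at most $0.02$. The law of $(x,y_{c_{\hat a}(x)})$ would then be within $0.03$ of uniform. Replacing it by the uniform law, while keeping the conditional law of the other bit, would give a member of $\mathcal C_{\hat a}$ within $0.03$ of $Q_0$. This contradicts (12). Hence the uniformity test rejects with probability at least $0.99$.

**The lower bound.** For binary functions $v$ and $r$ on the positions, define $Q_{v,r}$ as follows. Draw $x$ uniformly, let $y_{v(x)}$ be a fair bit, and set $y_{1-v(x)}=r(x)$. Draw $a$, $v$, and $r$ independently and uniformly, and put

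$$P_0=Q_{c_a,r}\in\mathcal C_a,\qquad Q=Q_{v,r}.$$

By Hoeffding's inequality and a union bound, $v$ differs from every $c_{a'}$ on at least a quarter of the positions, except with probability $2^{Gq}e^{-D/8}\le1/4$. Suppose that this holds, and fix $a'$. The set of examples

$$\{v(x)\ne c_{a'}(x),\ y_{c_{a'}(x)}=r(x)\}$$

has some probability $\theta\ge1/4$ under $Q$. It has probability $(1-h)\theta/2$ under every member of $\mathcal P$ associated with $a'$. Thus $Q$ is $1/8$-far from $\mathcal P$.

Condition on the $N$ sampled positions. At a position sampled once, averaging over $r$ makes the two labels uniform, whatever the value of $v$ or $c_a$. The law of all labels therefore depends on these functions only at positions sampled at least twice. If, in every group, the distinct vectors at those positions are linearly independent, then the values of $c_a$ there are independent fair bits, as are those of $v$. In that case the two conditional laws agree.

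At most $2^{q(j-1)}/j!$ subsets of $\mathbb F_2^q$ of size $j$ sum to zero. Any $j$ given positions are all sampled at least twice with probability at most $\{N^2/(2D^2)\}^j$. Consequently,

$$\mathrm{TV}(EP_0^N,EQ^N)\le G\sum_{j\ge1}\frac{2^{q(j-1)}}{j!}\Big(\frac{N^2}{2D^2}\Big)^j\le G\,2^{-q}\exp\Big(\frac{N^2}{2DG}\Big).$$

By (11), this is at most $1/4$ when $N^2\le DGq/2$. Lemma 2 gives

$$n^*(\tfrac18,\delta)\ge\sqrt D\,\min\Big\{\frac L{4G},\ \sqrt{\frac{Gq}2}\Big\}.$$

If $q\ge L^2$, then $G=1$ and the minimum is $L/4$. Otherwise $(L^2/q)^{1/3}\le G\le2(L^2/q)^{1/3}$, and the minimum is at least $(Lq)^{1/3}/8$. Since $n\asymp\sqrt D$ and $q\asymp\log k$, the theorem follows. ∎

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014), "AM with Multiple Merlins," *CCC*.

Acharya, J., Daskalakis, C., and Kamath, G. (2015), "Optimal Testing for Properties of Distributions," *NeurIPS*.

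Ahlswede, R., Gács, P., and Körner, J. (1976), "Bounds on Conditional Probabilities with Applications in Multi-User Communication," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34.

Berta, M., Gavalakis, L., and Kontoyiannis, I. (2024), "A Third Information-Theoretic Approach to Finite de Finetti Theorems," *ISIT*.

Blanc, G., and Valiant, G. (2025), "Adaptive and Oblivious Statistical Adversaries Are Equivalent," *STOC*.

Bun, M., Desai, R., and Ferreira Pinto Jr., R. (2026), "Testing Distributions Against Bounded Distinguishers," arXiv:2607.15645.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018), "Testing Conditional Independence of Discrete Distributions," *STOC*.

Chiesa, A., and Gur, T. (2018), "Proofs of Proximity for Distribution Testing," *ITCS*.

Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018), "Sample-Optimal Identity Testing with High Probability," *ICALP*.

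Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021), "Optimal Testing of Discrete Distributions with High Probability," *STOC*; arXiv:2009.06540.

Fischer, E., and Fortnow, L. (2006), "Tolerant Versus Intolerant Testing for Boolean Properties," *Theory of Computing*, 2.

Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023), "Minimax Optimal Testing by Classification," *COLT*; arXiv:2306.11085.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58.

Huang, D., and Meyn, S. (2013), "Generalized Error Exponents for Small Sample Universal Hypothesis Testing," *IEEE Transactions on Information Theory*, 59.

Lautemann, C. (1983), "BPP and the Polynomial Hierarchy," *Information Processing Letters*, 17.

Marton, K. (1986), "A Simple Proof of the Blowing-Up Lemma," *IEEE Transactions on Information Theory*, 32.

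Montanari, A. (2008), "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19.

Paninski, L. (2008), "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data," *IEEE Transactions on Information Theory*, 54.

Raghavendra, P., and Tan, N. (2012), "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," *SODA*.

Zhang, J., Ding, J., and Yang, Y. (2023), "Is a Classification Procedure Good Enough? A Goodness-of-Fit Assessment Tool for Classification Learning," *Journal of the American Statistical Association*, 118; arXiv:1911.03063.

Zhang, X. (2026), "Tilt and Hide: Instance-Optimal Identity Testing at Every Distance and Confidence Level," arXiv:2612.38951.
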